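\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf The Price of Continuity in $k$-Center Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} We study how well the $k$-center problem can be solved when the centers must depend continuously on the demand points. In the plane, we prove that the best possible approximation ratio has order $\sqrt k$. If $s\le k$ additional centers are allowed, it has order $\sqrt{k/(s+1)}$. In $\R^d$, we construct a continuous choice of $k$ centers with ratio $O(k^{1-1/d})$, where the constant is absolute. This order is optimal for $d=1$, for $d=2$, and for $d\ge 2k+2$. The results extend to Minkowski gauges, with constants depending on the gauge.}

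\section{Introduction and Preliminaries}

For a nonempty finite set $A\subset\R^d$ of demand points and a system of centers $x=(x_1,\ldots,x_n)$, put
\[
f(x,A)=\max_{a\in A}\min_{1\le \ell\le n}\|x_\ell-a\|,
\qquad r_k(A)=\min_{x\in(\R^d)^k}f(x,A).
\]
Thus $r_k(A)$ is the optimal value of the \emph{$k$-center problem}. Long, Nam, Sharkansky, and Yen~\cite{LNSY} studied this problem and its version for a Minkowski gauge. They showed that the solution set is nonempty, that it may be disconnected, and that it may be unbounded because some center serves no demand point. Long~\cite{Long} recently obtained compactness criteria and error bounds for approximate solutions.

These results concern fixed data. For two related models, dependence on the data is studied in~\cite{CYY,HLNY}. Since optimal centers can jump when the demand points move, the following question is basic: \emph{How much optimality must be given up to obtain centers that are a continuous function of the data?}

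We regard a system of $n$ centers in a normed space $V$ as an unordered tuple, with repetitions allowed. These tuples form the space $\Sym^nV$, with distance $\min_\sigma\sum_\ell\|x_\ell-y_{\sigma(\ell)}\|$, where $\sigma$ runs over all permutations. The order has to be ignored because, for $d\ge2$, two distant identical clusters can exchange places. Let $\mathcal A_k$ be the space of finite subsets of $\R^d$ with more than $k$ points, equipped with the Hausdorff distance. The function $r_k$ is positive and continuous on $\mathcal A_k$.

\begin{definition}
A \emph{continuous rule with $s$ spare centers} is a continuous map $\Phi\colon\mathcal A_k\to\Sym^{k+s}\R^d$. Its \emph{ratio} is $\sup_A f(\Phi(A),A)/r_k(A)$. The \emph{price of continuity} $\kappa(d,k,s)$ is the infimum of the ratios of such rules.
\end{definition}

Our main result determines this quantity for the classical planar problem. With an absolute constant $c$,
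\begin{equation}\label{main}
\frac1{10}\sqrt{\frac{k}{s+1}}\le\kappa(2,k,s)\le c\sqrt{\frac{k}{s+1}}
\qquad(0\le s\le k).
\end{equation}
In particular, a bounded ratio requires a number of spare centers proportional to $k$. In every dimension we prove
\begin{equation}\label{alld}
\kappa(d,k,0)\le 851\,k^{1-1/d}.
\end{equation}
The price of continuity is therefore bounded on the line. It has order $\sqrt k$ in the plane, and we show that it has order $k$ when $d\ge2k+2$. For fixed $d\ge3$, our bounds place the exponent between $1/2$ and $1-1/d$, and we do not determine it.

The closest earlier work concerns mobile facility location. Durocher and Kirkpatrick~\cite{DK} obtained a bounded ratio for two centers moving with bounded velocity. Durocher~\cite{Dur} showed that this is impossible for $k\ge3$, so continuity cannot be replaced by Lipschitz continuity in~\eqref{alld}. Van der Hoog, van Kreveld, Meulemans, Verbeek, and Wulms~\cite{Hoog} proved that ratio $2$ can be maintained by continuously moving centers along a given motion of the data. Their centers may depend on that motion. By~\eqref{main}, no constant ratio is possible when the centers are determined by the current data alone.

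A second related subject is retraction between spaces of finite sets. Akofor and Kovalev~\cite{AK} used homology to show that a retraction of the sets with at most $k+1$ points onto those with at most $k$ points has Lipschitz constant at least $k-2$, even on the line; see~\cite{Kov} for recent developments. Such a retraction keeps every center near the data. The objective $f$ has no such requirement, and our rules make essential use of centers that serve nobody. These are the same centers that cause the noncompactness found in~\cite{LNSY}.

Section~2 constructs continuous rules. Section~3 proves the lower bounds and treats Minkowski gauges. Section~4 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\B[a,r]$ and $\B(a,r)$ are the closed and open balls, and $\osc_Ph=\sup_Ph-\inf_Ph$. Centers are counted with multiplicity.

\section{Existence of Continuous Approximate Solutions}

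In this section, we first associate a continuous choice of centers with any $1$-Lipschitz function $h\colon\R^d\to\R$. Its quality depends on how far a chain of demand points can travel while $h$ stays almost constant. We then construct a function $h$ for which such chains must wind a great deal.

Let $\Lambda=d^{-1/2}\Z^d$. We call its elements \emph{sites}. Every point of $\R^d$ is within distance $1/2$ of a site. Let $V$ be the real vector space with basis $(e_z)_{z\in\Lambda}$, where $\sum c_ze_z$ has norm $\sum|c_z|(1+\|z\|)$. The linear map $V\to\R^d$ given by $e_z\mapsto z$ is continuous. For a finite set $E\subset\Lambda$, put $\Delta_E=\operatorname{conv}\{e_z\mid z\in E\}$. For a finite family $\mathcal F$ of such sets, put
\[
H(\mathcal F)=\{x\in\Sym^kV\mid x\text{ has a point in }\Delta_E\text{ for every }E\in\mathcal F\}.
\]

\begin{lemma}\label{contract}
Suppose that each member of $\mathcal F$ meets at most one other member, and that some set of at most $k$ sites meets all members. Then $H(\mathcal F)$ is nonempty and contractible.
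\end{lemma}

\begin{proof}
Split $\mathcal F$ into groups, each consisting of an isolated member or of two intersecting members. The unions $E_1,\ldots,E_n$ of these groups are pairwise disjoint, so $n\le k$. Choose a site $z_i$ common to the members of the $i$th group.

Define a continuous linear map $T\colon V\to V$ by $Te_z=e_{z_i}$ for $z\in E_i$, and $Te_z=e_z$ for all other sites. For $E\in\mathcal F$ and $0\le\theta\le1$, the map $(1-\theta)\mathrm{id}+\theta T$ sends $\Delta_E$ into itself. Applying these maps to all $k$ points deforms $H(\mathcal F)$ into its nonempty subset of tuples of the form
\[
(e_{z_1},\ldots,e_{z_n},v_{n+1},\ldots,v_k).
\]
The unordered tuple $(v_{n+1},\ldots,v_k)$ depends continuously on the whole tuple, since removing a common point does not increase the distance between two tuples. Scaling the points $v_\ell$ to $0$ completes the contraction.
\end{proof}

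\begin{definition}
A sequence $y_0,\ldots,y_n$ is an \emph{$h$-flat chain} if $\|y_i-y_{i-1}\|\le6$ for $1\le i\le n$ and $|h(y_i)-h(y_j)|\le110$ for all $i,j$.
\end{definition}

The next proof uses two standard devices: averaging over a threshold, and the carrier lemma (see~\cite[Lemma~10.1]{Bj}).

\begin{proposition}\label{select}
Let $h\colon\R^d\to\R$ be $1$-Lipschitz. On the nonempty finite sets $A$ with $r_k(A)\le1$, there is a continuous map $\Psi$ into $\Sym^k\R^d$ with the following property. Every $a\in A$ is joined by an $h$-flat chain in $A$ to a point $b$ such that
\[
\operatorname{dist}(a,\Psi(A))\le\|a-b\|+3.
\]
\end{proposition}

\begin{proof}
For $t\in[0,1]$, put $N_t(a)=\Lambda\cap\B[a,2+t]$. Call $a$ and $b$ \emph{$t$-adjacent} if $N_t(a)\cap N_t(b)\ne\emptyset$. This implies $\|a-b\|\le6$. The \emph{$t$-components} of a finite set are the components of its $t$-adjacency graph. Let $\mathcal F_t(A)$ consist of the following sets of sites.
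\begin{enumerate}
\item[(I)] For each $t$-component $P$ of $A$ with $\osc_Ph\le49-t$, the set
\[
\bigcup\{N_t(a)\mid a\in P,\ h(a)\le\min\nolimits_Ph+t\}.
\]
\item[(II)] For each $j\in\Z$ and each $t$-component $Q$ of
\[
A_{j,t}=\{a\in A\mid |h(a)-24j|\le54+t\}
\]
with $\min_Q|h-24j|\le4-t$, the set
\[
\bigcup\{N_t(a)\mid a\in Q,\ |h(a)-24j|\le4+t\}.
\]
\end{enumerate}

\emph{Step 1. The space $H(\mathcal F_t(A))$ is nonempty and contractible.}
Move $k$ optimal centers to nearest sites. Every $N_t(a)$ with $a\in A$, and hence every member of $\mathcal F_t(A)$, contains one of these sites.

The sets of type~(I) are pairwise disjoint, as are the sets of type~(II) with a given index $j$. A set of type~(II) lies in the strip $\{|h-24j|\le8\}$, so those with different indices are disjoint too. On a set of type~(I), the oscillation of $h$ is at most $7$. Such a set therefore meets at most one of these strips.

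Suppose that the sets arising from $P$ and $Q\subset A_{j,t}$ meet. Then some $b\in Q$ with $|h(b)-24j|\le5$ belongs to $P$. Since $\osc_Ph\le49$, we have $P\subset A_{j,t}$, and hence $P=Q$. Thus each member of $\mathcal F_t(A)$ meets at most one other member, and Lemma~\ref{contract} applies.

\emph{Step 2. If $t'\le t$, then $H(\mathcal F_{t'}(A))\subset H(\mathcal F_t(A))$.}
It suffices to show that every member of $\mathcal F_t(A)$ contains a member of $\mathcal F_{t'}(A)$. For type~(I), use the $t'$-component of a minimizer of $h$ on $P$. For type~(II), use the $t'$-component in $A_{j,t'}$ of a minimizer of $|h-24j|$ on $Q$. In both cases, the smaller component satisfies the required inequality at $t'$, and it gives a subset of the original member.

\emph{Step 3. Every $a\in A$ lies in a component $P$ or $Q$ used in {\rm(I)} or {\rm(II)}.}
If the $t$-component of $a$ is not used in~(I), it contains a point $b$ with $|h(b)-h(a)|>24$. Along a path from $a$ to $b$, each step changes $h$ by at most $6$. So the path has a first point $y$ with $|h(y)-24j|\le3$ for some integer $j$. The values of $h$ at all earlier points lie between $24j$ and one neighboring multiple of $24$. Thus $a$ and $y$ lie in the same $t$-component of $A_{j,t}$, and this component is used in~(II).

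\emph{Step 4. Fix $A$. For all but finitely many $t$, we have $\mathcal F_t(A')=\mathcal F_t(A)$ whenever $A'$ is sufficiently close to $A$.}
Exclude the finitely many $t\in[0,1]$ for which
\[
\|z-a\|=2+t,\qquad h(a)-h(b)\in\{t,49-t\},\qquad\text{or}\qquad |h(a)-24j|\in\{54+t,4\pm t\}
\]
for some $a,b\in A$, $z\in\Lambda$, and $j\in\Z$. For any other $t$ and for $A'$ close to $A$, the nearest-point map $A'\to A$ is surjective. It preserves the sets $N_t(a)$ and all inequalities in~(I) and~(II). The two families therefore coincide.

\emph{Step 5. Construction of $\Psi$.}
Let $\mathcal K$ be the simplicial complex whose vertices are all the spaces $H(\mathcal F_t(A))$, and whose simplices are their finite chains under inclusion. There is a continuous map $g\colon|\mathcal K|\to\Sym^kV$ that sends each simplex into the largest space in its chain. Indeed, choose a point in each space and proceed by induction on dimension. The boundary of a simplex is already mapped into its largest space, which is contractible, so the map extends.

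Let $\mu_A$ be the distribution of $H(\mathcal F_t(A))$ when $t$ is uniform in $[0,1]$. By Step~2, $\mu_A$ is supported on a finite chain, so it is a point of $|\mathcal K|$. Near a fixed $A$, only finitely many sites, and hence finitely many vertices, occur. By Step~4 and dominated convergence, $A\mapsto\mu_A$ is continuous. Define $\Psi(A)$ as the image of $g(\mu_A)$ under $e_z\mapsto z$.

For some $t$ we have $g(\mu_A)\in H(\mathcal F_t(A))$, so $\Psi(A)$ has a center in the convex hull of each member of $\mathcal F_t(A)$. Given $a\in A$, take its component from Step~3, and let $b$ be a point of that component farthest from $a$. The corresponding member lies in $\B[a,\|a-b\|+3]$. The oscillation of $h$ on the component is at most $110$, so an $h$-flat chain joins $a$ to $b$.
\end{proof}

The function $h$ will be obtained by repeated folding, an idea familiar from the snake maps of quantitative geometry~\cite{Guth}. For $a>0$, put $\phi_a(t)=\operatorname{dist}(t,2a\Z)$. In the next two proofs, distances between functions are uniform distances.

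\begin{lemma}\label{fold}
Let $u\colon[0,1]\to\R$ be continuous. If $\phi_a\circ u$ is within $a/4$ of a function $v$ of total variation at most $W$, then $u$ is within $a$ of a function of total variation at most $2W$.
\end{lemma}

\begin{proof}
If $u$ avoids $a\Z$, a constant function works. Otherwise, let $t_0$ be the first time at which $u\in a\Z$. Let $t_{i+1}$ be the first time after $t_i$ at which $u\in a\Z\setminus\{u(t_i)\}$. By uniform continuity, this gives a finite sequence $t_0,\ldots,t_n$, and $|u(t_{i+1})-u(t_i)|=a$.

The values $\phi_a(u(t_i))$ alternate between $0$ and $a$. Hence $|v(t_{i+1})-v(t_i)|\ge a/2$, and so $na\le2W$. The step function that starts at the value $u(t_0)$ and jumps to $u(t_i)$ at each time $t_i$ is within $a$ of $u$. Its total variation is $na$.
\end{proof}

\begin{lemma}\label{maze}
For every $\lambda\ge8$, there is a $1$-Lipschitz function $h\colon\R^d\to\R$ such that every polygonal path $\gamma\colon[0,1]\to\R^d$ of length $L$ with $\osc_\gamma h\le116$ satisfies
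\[
\|\gamma(1)-\gamma(0)\|\le\frac{3L}{\lambda}+812\lambda^{d-1}.
\]
\end{lemma}

\begin{proof}
Put $a_j=116\cdot4^{d+1-j}$ for $1\le j\le d+1$. For $y\in\R^d$, define
\[
g_1(y)=y_1,\qquad g_j(y)=\lambda^{1-j}y_j+\phi_{a_j}(g_{j-1}(y))\quad(2\le j\le d).
\]
The Lipschitz constant of $g_d$ is at most $\sum_j\lambda^{1-j}\le2$. Set $h=g_d/2$.

Let $L_j$ be the total variation of the $j$th coordinate $\gamma_j$. The triangle inequality gives $\|(L_1,\ldots,L_d)\|\le L$. Define
\[
W_d=0,\qquad W_{j-1}=\frac2\lambda(W_j+L_j)\quad(2\le j\le d).
\]
We claim that $g_j\circ\gamma$ is within $a_{j+1}$ of a function of total variation at most $\lambda^{1-j}W_j$. For $j=d$, this is the hypothesis. If it holds for some $j\ge2$, then
\[
\phi_{a_j}\circ g_{j-1}\circ\gamma=g_j\circ\gamma-\lambda^{1-j}\gamma_j
\]
is within $a_j/4$ of a function of total variation at most $\lambda^{1-j}(W_j+L_j)$. Lemma~\ref{fold} gives the claim for $j-1$.

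Since $0\le\phi_{a_j}\le a_j$ and $\lambda\ge8$, it follows that
\[
|\gamma_j(1)-\gamma_j(0)|\le W_j+\lambda^{j-1}(2a_{j+1}+a_j)
\le W_j+696\cdot2^{j-d}\lambda^{d-1}.
\]
The vector $W=(W_1,\ldots,W_d)$ satisfies $\|W\|\le(2/\lambda)(\|W\|+L)$, so $\|W\|\le3L/\lambda$. It remains to note that $696(\sum_j4^{j-d})^{1/2}\le812$.
\end{proof}

We can now prove the upper bounds.

\begin{theorem}\label{upper}
For all $d,k\ge1$, the following assertions hold.
\begin{enumerate}
\item[{\rm(a)}] $\kappa(d,k,0)\le851\,k^{1-1/d}$.
\item[{\rm(b)}] $\kappa(d,k,s)\le c_d(k/s)^{1-1/d}$ for $1\le s\le k$, where $c_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to define a rule $\Phi$ on the sets with $r_k(A)=1$, and to extend it by $A\mapsto r_k(A)\Phi(A/r_k(A))$.

By deleting intermediate points, any $h$-flat chain can be made \emph{reduced}, meaning that $\|y_i-y_j\|>6$ whenever $|i-j|\ge2$. No unit ball contains two even-indexed points of a reduced chain $y_0,\ldots,y_n$. So $n<2k$ if the chain lies in $A$. The polygonal path through the chain has length at most $6n$, and the oscillation of $h$ on it is at most $116$. For the function $h$ of Lemma~\ref{maze}, we obtain
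\begin{equation}\label{chain}
\|y_n-y_0\|\le18n/\lambda+812\lambda^{d-1}.
\end{equation}

(a) If $\lambda=k^{1/d}\ge8$, Proposition~\ref{select} and~\eqref{chain} give ratio at most $3+848k^{1-1/d}$. Otherwise, apply Proposition~\ref{select} with $h=0$. The ratio is then at most $3+12k\le99k^{1-1/d}$.

(b) Let $\nu$ be the largest number of sites in a closed ball of radius $2$. Put
\[
\lambda=8(\nu k/s)^{1/d},\qquad D=1000\lambda^{d-1}.
\]
The first $k$ centers are given by Proposition~\ref{select}, with $h$ from Lemma~\ref{maze}. We send the spare centers to places where the data are dense. For $z\in D\Lambda$, define
\[
m_z(A)=\frac{\operatorname{vol}\big((A+\B[0,1])\cap\B[z,2D]\big)}{\lambda^d\operatorname{vol}\B[0,1]},
\qquad w_z(A)=\min\{1,\max\{0,m_z(A)-1\}\}.
\]
These functions are continuous in $A$. Since $A+\B[0,1]$ is covered by $k$ balls of radius $2$, we have $\sum_zm_z(A)\le\nu2^dk/\lambda^d\le s$. Hence at most $s$ of the weights $w_z(A)$ are positive. Place a spare center at $w_z(A)z$ for each positive weight, and place the remaining spare centers at $0$. The resulting element of $\Sym^s\R^d$ depends continuously on $A$.

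Suppose that $a\in A$ is farther than $D+3$ from the first $k$ centers. Then an $h$-flat chain in $A$ starts at $a$ and leaves $\B[a,D]$. Stop it at its first point outside this ball, and reduce it. By~\eqref{chain}, it has at least $10\lambda^d$ steps. Its even-indexed points are the centers of at least $5\lambda^d$ disjoint unit balls in $\B[a,D+7]$. Choose $z\in D\Lambda$ with $\|z-a\|\le D/2$. Then $m_z(A)\ge5$, so there is a spare center at $z$. The ratio is therefore at most $D+3$.
\end{proof}

Following~\cite{LNSY}, call a center \emph{attractive} if it is a nearest center to some demand point. The next example shows that centers without this property cannot be avoided.

\begin{example}
Take $d=1$, $k=3$, and a continuous rule without spare centers of ratio $C<\infty$. Fix $0<\eta<1/(C+1)$ and $L>2C+4$. Consider
\[
A_t=\{0,\ 1-t,\ L,\ L+t\},\qquad\eta\le t\le1-\eta.
\]
Then $r_3(A_t)=\min\{t,1-t\}/2$. At $t=\eta$, the left pair needs two centers and the right pair needs one. At $t=1-\eta$, these numbers are reversed. Hence some center is at $L/2$ for an intermediate $t$. Its distance from $A_t$ exceeds $Cr_3(A_t)$, so it is not attractive.
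\end{example}

\section{Lower Bounds for Continuous Approximate Solutions}

Theorem~\ref{upper} leads to the next question: \emph{Is the growth in $k$ necessary once $d\ge2$?} We show that it is. The idea is to force many centers to prescribed positions close to each other, where they cannot serve the data well. We count the data for which this happens modulo a prime.

Identify $\R^2$ with $\C$. Fix a prime $p\ge5$ and a number $C$ with $1\le C<\sqrt p-1$. Write $\delta(A)$ for the least distance between distinct points of $A$, and put
\[
\delta_*=\frac{2}{\sqrt p-C-1},\qquad T=C\delta_*+1,\qquad L=CT+2.
\]
Let $M$ be the space of pairs $(A,\tau)$, where $A$ is a $p$-element subset of $\B(0,L)$ and $0<\tau<T$. The coefficients of $\prod_{a\in A}(z-a)$ identify $M$ with an open subset of $\C^p\times\R=\R^m$, where $m=2p+1$. Define
\[
G(A,\tau)=A\cup\{3L,3L+\tau\},\qquad
\varepsilon(A,\tau)=\frac C2\,\delta(G(A,\tau))=\frac C2\min\{\delta(A),\tau\}.
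\]
Note that $\varepsilon<L/2$. All cohomology below is singular cohomology with coefficients in $\Z/p$; see~\cite{Hat} for its standard properties.

\begin{lemma}\label{vanish}
There are a compact set $K\subset M$ and a point $w_0\in K$ with the following property. Let $\omega\in H^m(M,M\setminus K)$ be the image of a generator of $H^m(M,M\setminus\{w_0\})$. Let $U$ be a metric space, and let $\pi\colon U\to M$ and $X\colon U\to\Sym^n\C$ be continuous maps such that, for every $u\in U$,
\begin{enumerate}
\item[{\rm(a)}] $f(X(u),G(\pi(u)))\le\varepsilon(\pi(u))$;
\item[{\rm(b)}] at most $p+1$ centers of $X(u)$ lie in $\B[0,5L]$.
\end{enumerate}
Then $\pi^*\omega=0$ in $H^m(U,U\setminus\pi^{-1}K)$.
\end{lemma}

\begin{proof}
Put $\eta=\frac14\sin(180^\circ/p)$, and let $z_j(\theta)$ be the point of the unit circle with argument $360^\circ(j+\theta)/p$, for $j\in\Z/p$ and $0\le\theta\le1$. For each $\theta$, these points are at least $8\eta$ apart, and $z_j(1)=z_{j+1}(0)$. Choose $\sigma_0>0$ with $C\sqrt{\sigma_0}\le\eta$ and $\sigma_0\le\eta(T-1)$. Put
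\[
c=\min\{\sqrt{\sigma_0/C},\ \sigma_0/\delta_*,\ \sigma_0/4,\ \eta\},
\]
\[
K=\{(A,\tau)\in M\mid A\subset\B[0,L-1],\ \delta(A)\ge c,\ c\le\tau\le T-1\}.
\]

We use the cohomological form of local degree. Let $O\subset U$ be open, and let $g\colon O\to\R^m$ be continuous, with zero set $E$ closed in $U$ and contained in $\pi^{-1}K$. Denote by $[g]$ the image of the standard generator under
\[
H^m(\R^m,\R^m\setminus\{0\})\xrightarrow{g^*}H^m(O,O\setminus E)
\cong H^m(U,U\setminus E)\to H^m(U,U\setminus\pi^{-1}K),
\]
where the isomorphism is excision. This class vanishes if $E=\emptyset$. It is additive over finitely many disjoint open sets covering $E$. It is also invariant under a homotopy defined on an open subset of $U\times[0,1]$, provided that the zero set is closed in $U\times[0,1]$ and lies over $K$. To see this, apply the same construction to $U\times[0,1]$ and restrict to the two ends.

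Write $\pi(u)=(A,\tau)$. Consider the open set of pairs $(u,\theta)$ for which each disk $\B(z_j(\theta),2\eta)$ contains a center $x_j$ of $X(u)$. By~(a), a further center lies within $L/2$ of $3L$. By~(b), these are all the centers in $\B[0,5L]$. So each $x_j$ is unique and depends continuously on $(u,\theta)$. On this open set, define for $\sigma\ge\sigma_0$
\[
g_{\theta,\sigma}(u)=\big((x_j-z_j(\theta))_{j\in\Z/p},\ \tau\delta(A)-\sigma\big).
\]
Its zeros are exactly the points where all $z_j(\theta)$ are centers and $\tau\delta(A)=\sigma$. This is a closed condition on $(u,\theta,\sigma)$.

\emph{Step 1. We have $[g_{0,\sigma_0}]=0$.}
At a zero, a single center serves both $3L$ and $3L+\tau$, and this center is farther than $\varepsilon$ from $A$. Thus, with $\delta=\delta(A)$,
\begin{equation}\label{zero}
\tau\le2\varepsilon\le C\delta,\qquad
A\subset\bigcup_j\B[z_j(\theta),\varepsilon]\subset\B[0,1+\varepsilon].
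\end{equation}
The $p$ open disks of radius $\delta/2$ around the points of $A$ are disjoint. Comparing areas gives $\sqrt p\,\delta/2\le1+(C+1)\delta/2$, that is, $\delta\le\delta_*$. Together with $\tau\delta=\sigma$ and~\eqref{zero}, this yields
\[
\delta\ge\sqrt{\sigma/C},\qquad \sigma/\delta_*\le\tau\le T-1,\qquad\sigma\le C\delta_*^2.
\]
Also $1+\varepsilon\le L-1$. Hence all zeros lie over $K$, and there are none for large $\sigma$. The claim follows by increasing $\sigma$.

\emph{Step 2. Only zeros with one demand point near each $z_j(0)$ contribute.}
At a zero with $\sigma=\sigma_0$, we have $\varepsilon\le C\sqrt{\sigma_0}/2\le\eta/2$. Let $\mu=(\mu_j)_{j\in\Z/p}$ be a vector of nonnegative integers with sum $p$. Restrict $g_{\theta,\sigma_0}$ to the set where $A$ has exactly $\mu_j$ points in $\B(z_j(\theta),\eta)$ for every $j$. As $\mu$ varies, these sets are disjoint and open in the variables $(u,\theta)$. They cover the zero set by~\eqref{zero}, so the part of the zero set in each of them is closed. Each restriction therefore has a class $D_\mu$ independent of $\theta$, and
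\[
[g_{0,\sigma_0}]=\sum_\mu D_\mu.
\]
Passing from $\theta=0$ to $\theta=1$ shifts the disks cyclically. It also permutes the complex coordinates of $g$, which preserves the orientation of $\R^m$. Thus $D_\mu$ is invariant under cyclic shifts of $\mu$. Since $p$ is prime, every nonconstant $\mu$ has exactly $p$ distinct shifts, whose contributions sum to zero. By Step~1, $D_{(1,\ldots,1)}=0$.

\emph{Step 3. We identify $D_{(1,\ldots,1)}$.}
Write $z_j=z_j(0)$. Let $M_0\subset M$ be the open set where $\varepsilon<\eta$ and $A$ has one point $a_j$ in each $\B(z_j,\eta)$. On $\pi^{-1}M_0$, the centers $x_j$ are defined and $|x_j-a_j|\le\varepsilon$. This set contains all zeros counted by $D_{(1,\ldots,1)}$. On it, consider the homotopy
\[
\big(((1-t)x_j+ta_j-z_j)_j,\ \tau\delta(A)-\sigma_0\big),\qquad0\le t\le1.
\]
At a zero, $|a_j-z_j|\le\varepsilon\le\eta/2$ for all $j$. Hence the zero set is closed in $U\times[0,1]$. It lies over $K$, because there $A\subset\B[0,2]$, $\eta\le\delta(A)\le4$, and $\tau=\sigma_0/\delta(A)$.

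At $t=1$, the homotopy is $\pi$ followed by
\[
(A,\tau)\mapsto\big((a_j-z_j)_j,\ \tau\delta(A)-\sigma_0\big).
\]
This is a coordinate chart on $M_0$ with a single zero $w_0\in K$, independent of $U$, $\pi$, and $X$. So $\pi^*\omega$ is a scalar multiple of $D_{(1,\ldots,1)}=0$.
\end{proof}

To handle spare centers, we use $s+1$ copies of this configuration, together with the classical cup product argument of Lusternik and Schnirelmann.

\begin{theorem}\label{lower}
Let $d\ge2$, and let $p\ge5$ be a prime with $(s+1)(p+1)\le k$. Then
\[
\kappa(d,k,s)\ge\sqrt p-1.
\]
The bound holds even for rules defined only on sets of $k+s+1$ points.
\end{theorem}

\begin{proof}
We may assume $d=2$, by restricting the data to a plane and projecting the centers orthogonally onto it. Suppose that a rule $\Phi$ has ratio at most $C$, where $1\le C<\sqrt p-1$. Put $N=s+1$ and $k'=k-N(p+1)$. For $w=(w_1,\ldots,w_N)\in M^N$, set
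\[
\lambda_j=\frac{2}{\delta(G(w_j))},\qquad b=20L\Big(1+\sum_{j=1}^N\lambda_j\Big),
\]
\[
A_w=\bigcup_{j=1}^N\big(jb+\lambda_jG(w_j)\big)\ \cup\ \{jb\mid N<j\le N+k'\}.
\]
This set has $k+N$ points and depends continuously on $w$. Each of the $N$ copies contains a pair at distance $2$, so $r_k(A_w)\le1$. Hence $f(\Phi(A_w),A_w)\le C$.

The disks $\B[jb,5L\lambda_j]$ for $1\le j\le N$ and $\B[jb,C]$ for $N<j\le N+k'$ are pairwise disjoint. Each of the latter contains a center. So the former contain at most $k+s-k'<N(p+2)$ centers in total. It follows that the sets
\[
U_j=\{w\in M^N\mid \Phi(A_w)\text{ has at most }p+1\text{ centers in }\B[jb,5L\lambda_j]\},
\qquad1\le j\le N,
\]
cover $M^N$. They are open, because the disks are closed and vary continuously.

Let $\pi_j\colon M^N\to M$ be the $j$th projection, and put $W_j=\pi_j^{-1}(M\setminus K)$. Since $C/\lambda_j=\varepsilon(w_j)$, the maps $\pi_j$ and $(\Phi(A_w)-jb)/\lambda_j$ satisfy the hypotheses of Lemma~\ref{vanish} on $U_j$. Thus $\pi_j^*\omega\in H^m(M^N,W_j)$ restricts to zero in
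\[
H^m(U_j\cup W_j,W_j)\cong H^m(U_j,U_j\cap W_j).
\]
By the exact sequence of a triple, it lifts to $H^m(M^N,U_j\cup W_j)$. The cup product of these lifts belongs to $H^{mN}(M^N,M^N)=0$. Therefore
\[
\pi_1^*\omega\smile\cdots\smile\pi_N^*\omega=0\quad\text{in }H^{mN}(M^N,M^N\setminus K^N).
\]
However, this product is the image of a generator of the local cohomology at $(w_0,\ldots,w_0)$. Since $M^N$ is oriented and $K^N$ is compact, it has a nonzero value on the fundamental class along $K^N$; see~\cite[Lemma~3.27]{Hat}. This is a contradiction.
\end{proof}

\begin{corollary}\label{plane}
For $d\ge2$ and $0\le s\le k$, we have $\kappa(d,k,s)\ge\frac1{10}\sqrt{k/(s+1)}$. Consequently, \eqref{main} holds.
\end{corollary}

\begin{proof}
Put $y=k/(s+1)$. If $y\ge25$, Bertrand's postulate gives a prime $p$ with $(y-2)/2<p\le y-1$. Then $\sqrt p-1\ge\sqrt y/10$, and Theorem~\ref{lower} applies. If $y<25$, increasingly dense subsets of a segment give $\kappa(d,k,s)\ge k/(k+s)\ge1/2$. The upper bound in~\eqref{main} is Theorem~\ref{upper} with $d=2$.
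\end{proof}

In high dimensions, the price is linear in $k$, even with spare centers. We use the Borsuk--Ulam theorem for cyclic groups~\cite{Dold}: if $\Z/p$ acts freely on the spheres $S^a$ and $S^b$ and $a>b$, then there is no continuous equivariant map $S^a\to S^b$.

\begin{proposition}\label{high}
If $d\ge2(k+s)+2$, then $k/4\le\kappa(d,k,s)\le851k$.
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{upper}(a). For the lower bound, put $n=k+s$. By restriction and projection, we may assume that $\R^d=\C^{n+1}$. Let $p>n$ be prime, and let $\zeta$ be a primitive $p$th root of unity. For a unit vector $v$, the polygon $A_v=\{\zeta^jv\mid j\in\Z/p\}$ lies on a unit circle, so $r_k(A_v)\le4/k$.

Given a rule $\Phi$, write $\Phi(A_v)=(x_1,\ldots,x_n)$. Let $q_j(v)$ be the $j$th elementary symmetric function of the Hermitian products $\langle v,x_1\rangle,\ldots,\langle v,x_n\rangle$, taken to be linear in $v$. These functions are continuous. Since $A_{\zeta v}=A_v$, we have $q_j(\zeta v)=\zeta^jq_j(v)$. The action of $\Z/p$ on $\C^n\setminus\{0\}$ with weights $1,\ldots,n$ is free. Hence $(q_1,\ldots,q_n)$ vanishes at some $v\in S^{2n+1}$. For this $v$, all centers are orthogonal to the plane of $A_v$, and so $f(\Phi(A_v),A_v)\ge1$.
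\end{proof}

Finally, consider the generalized problem of~\cite{LNSY}. Let $F\subset\R^d$ be compact and convex, with $0$ in its interior, and let $\rho_F$ be its Minkowski gauge. Define $\kappa_F(k,s)$ by using $\rho_F(x_\ell-a)$ in place of $\|x_\ell-a\|$.

\begin{corollary}
If $\B[0,\alpha]\subset F\subset\B[0,\beta]$ with $\alpha>0$, then
\[
\frac\alpha\beta\,\kappa(d,k,s)\le\kappa_F(k,s)\le\frac\beta\alpha\,\kappa(d,k,s).
\]
In particular, for each planar gauge, $\kappa_F(k,s)$ has order $\sqrt{k/(s+1)}$ for $0\le s\le k$.
\end{corollary}

\begin{proof}
Apply $\|x\|/\beta\le\rho_F(x)\le\|x\|/\alpha$ to the objective and to the optimal value.
\end{proof}

\section{Conclusions}

We have determined, up to absolute constants, the cost of choosing planar centers continuously and the exact trade-off, in order of magnitude, between that cost and the number $s\le k$ of spare centers. The planar lower bound is topological, so it applies to every deterministic method with continuous output, regardless of running time.

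Two questions remain open. For fixed $d\ge3$, the exponent of $\kappa(d,k,0)$ is only known to lie between $1/2$ and $1-1/d$. Also, Proposition~\ref{select} is an existence result, and we do not know whether a planar rule of ratio $O(\sqrt k)$ can be evaluated in polynomial time.

\end{document}
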